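\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[left=2.7cm,right=2.7cm,top=3cm,bottom=3cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{\bf A R\'enyi Order Barrier for Finite-Grid Occupation Matching in Markov Regime-Switching Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
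\maketitle

\begin{abstract}
We study how accurately a stochastic policy for a regime-switching diffusion can be realized when actions change only on a time grid. The question arises from the occupation-matching assumption of Zhang, Li and Zhang (2026). For smooth coefficients and log-policies with polynomial growth and moment bounds, we prove that no nonanticipative rule on uniform grids matches the relaxed occupation measure to a weak order above $\rho^*$. Here $\rho^*$ is the critical order of a R\'enyi integral between the policies of adjacent regimes. Every order below $\rho^*$ is attained by a corrected, model-dependent Markov policy in two settings: when the logarithm of the state density satisfies the same growth bounds, and in scalar nondegenerate linear-quadratic models started at a point. On arbitrary deterministic partitions, the order in the number of cells is at most $\rho^*/(2-\rho^*)$ if $\rho^*<2$, and an example shows that this bound is sharp. For the best static policy in the benchmark of Zhang, Li and Zhang, $\rho^*\approx1.85$, so no second-order realization exists on uniform grids.
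\end{abstract}

\section{Introduction}

Continuous-time reinforcement learning models exploration by a stochastic policy. Its theory is built on a relaxed process whose drift and covariance are averages under that policy \citep{WZZ,JZ}. A learner, however, selects actions at finitely many decision times and holds each one until the next. The accuracy of this substitution determines how well observed trajectories represent the theory.

Regime-switching adds a source of error, because the environment can jump while an action is being held. \citet{ZLZ} develop policy evaluation and policy gradient in this setting. Their trajectory formulas rest on an occupation-matching condition (their Assumption~2): the realized and relaxed processes must have the same expected occupation measure in time, state, regime and action. They prove weak convergence of the sampled process, without a rate, and point out that grid sampling does not guarantee the condition. This leaves open how closely \emph{any} finite-grid implementation can satisfy it.

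Earlier work falls into two groups. One line analyzes independent sampling from the given policy. \citet{STZ} treat linear-quadratic (LQ) problems, \citet{BT} identify the grid-sampling limit, and \citet{CL} prove strong convergence under drift control. The closest result is due to \citet{JOZ}, who obtain weak order one for smooth diffusions without switching. These results describe one sampling rule, so they do not say whether other rules are more accurate.

A second line asks how much performance is lost by discretizing the control in time. See \citet{JPR} and \citet{PZZ} for diffusions, \citet{PR} for regime-switching diffusions, and \citet{Zhong} for jump control. Our target is different. One realization must reproduce a prescribed policy for all smooth rewards at once.

Our tools come from numerical analysis. We represent weak errors through a backward equation, as in \citet{TT} and \citet{JOZ}. Raising the order by modifying the coefficients is the idea of modified equations \citep{ACVZ}, and reading a policy off an occupation measure is classical \citep{KS}. Positivity is also known to limit the order of schemes for parabolic equations \citep{BC,Sheng}. Those barriers are the fixed integers one and two. The barrier found here depends on the policy and can be any real number at least one.

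The obstruction has a simple origin. Let $h$ be the mesh, and suppose that regime $i$ can jump to regime $j$. Whatever actions are used in regime $i$, a fraction of order $h$ of their occupation mass is carried into regime $j$. To compensate, the agent can choose these actions less often in regime $j$. This is impossible where $h\pi_i$ is much larger than $\pi_j$, since it would require negative probabilities. The mass involved is governed by the R\'enyi integrals $\int\pi_i^\rho\pi_j^{1-\rho}\,da$. The main difficulty is to show that nothing else limits the order, although every correction to the actions also changes the law of the state.

This paper determines the resulting barrier under the smoothness and moment conditions of Assumption~\ref{ass}. Let $\rho^*$ be the order at which the R\'enyi integrals cease to be integrable along the relaxed process. We first prove that no realization on uniform grids has order above $\rho^*$, even if it uses the model and the whole past. On arbitrary deterministic partitions the bound is $\rho^*/(2-\rho^*)$ when $\rho^*<2$, and an example shows that it cannot be lowered. We then construct model-dependent Markov policies of every order below $\rho^*$ on uniform grids, provided that the logarithm of the state density has derivatives of polynomial growth. Under this condition, a diffusion without switching admits realizations of every order. To our knowledge, this is also new. Finally, for scalar nondegenerate LQ models with Gaussian policies, we treat a deterministic initial condition and compute $\rho^*$ explicitly. It is finite exactly when the policy depends on the regime.

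Section~\ref{sec:form} fixes the model and the notion of order. Section~\ref{sec:lower} proves the barrier, and Section~\ref{sec:upper} constructs the corrected policies. Section~\ref{sec:LQ} treats the LQ problem and the benchmark of \citet{ZLZ}. Section~\ref{sec:concl} lists the remaining questions.

\section{Problem formulation and Preliminaries}\label{sec:form}

Fix $T>0$. Let $W$ be a Brownian motion and let $\alpha$ be an independent Markov chain on $\{1,\dots,L\}$ with irreducible generator $Q=(q_{ij})$. We call $(i,j)$ an \emph{edge} if $i\ne j$ and $q_{ij}>0$. If $d_{ij}\le L-1$ is the length of a shortest directed path from $i$ to $j$, then
\begin{equation}\label{eq:chain}
c\,t^{d_{ij}}\le (e^{tQ})_{ij}\le C\,t^{d_{ij}},\qquad 0<t\le T.
\end{equation}
Throughout, $c$ and $C$ are positive constants that do not depend on the time grid.

The state takes values in $\R^d$, the action takes values in $\R^{d'}$, and
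\begin{equation}\label{eq:sde}
dX_t=b(t,X_t,\alpha_t,a_t)\,dt+\sigma(t,X_t,\alpha_t,a_t)\,dW_t .
\end{equation}
The law of $(X_0,\alpha_0)$ is given. Write $y=(x,a)$, $\jb y=(1+|y|^2)^{1/2}$, and $\pi_i(t,y)=\pi(a\mid t,x,i)$ for the policy density. The relaxed state $\widetilde X$ has the same initial law. Its coefficients $\tilde b$ and $\tilde\sigma$ satisfy $\tilde b=\int b\,\pi\,da$ and $\tilde\sigma\tilde\sigma^\top=\int\sigma\sigma^\top\pi\,da$. Its occupation measure is
\[
\mu(f)=\E\int_0^T\!\!\int f(t,\widetilde X_t,\alpha_t,a)\,\pi(a\mid t,\widetilde X_t,\alpha_t)\,da\,dt .
\]
A function is \emph{tempered} if it is smooth in $(t,y)$ for each regime, and it and each of its derivatives grow at most polynomially in $y$, uniformly in $t$.

\begin{assumption}\label{ass}
The data satisfy the following conditions.
\begin{itemize}
\item[(i)] $b,\sigma,\tilde b,\tilde\sigma$ are tempered, and are Lipschitz in $y$ uniformly in $t$.
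\item[(ii)] Each $\log\pi_i$ is tempered, and $\int\jb y^s\pi_i\,da\le C_s\jb x^s$ for every $s\ge0$.
\item[(iii)] $X_0$ has finite moments of all orders.
\end{itemize}
\end{assumption}

This assumption is in force throughout. It allows a degenerate or controlled diffusion coefficient and a deterministic initial condition.

\begin{definition}
A \emph{realization} on a deterministic partition $(t_k)$ of $[0,T]$ is a solution of \eqref{eq:sde} with $a_t=a_k$ on each cell $(t_k,t_{k+1}]$, where $a_k$ is $\mathcal F_{t_k}$-measurable. Any filtration is allowed in which $W$ is a Brownian motion and $\alpha$ is Markov with generator $Q$.

Consider a sequence of realizations, the $N$th of which has at most $N$ cells, and let $\mu_N(f)=\E\int_0^Tf(t,X_t,\alpha_t,a_t)\,dt$. The sequence has \emph{order} $\rho$ if
\[
\mu_N(f)-\mu(f)=O(N^{-\rho})
\]
for every $f$ in the space $C_b^\infty$ of smooth functions that are bounded with all their derivatives.
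\end{definition}

The occupation-matching condition of \citet{ZLZ} is the identity $\mu_N=\mu$. The \emph{uniform grid} is $t_k=kh$ with $h=T/N$. A realization is \emph{Markov} if $a_k$ is drawn from a density $\hat\pi_k(\cdot\mid X_{t_k},\alpha_{t_k})$ using fresh randomness. The choice $\hat\pi_k=\pi(\cdot\mid t_k,\cdot)$ is the implementation of \citet{ZLZ}, and we call it \emph{plain sampling}. If
\begin{equation}\label{eq:mom}
\int\jb y^s\hat\pi_k\,da\le C_s\jb x^s\qquad\text{for every }s\ge 0,
\end{equation}
then the Burkholder--Davis--Gundy and Gronwall inequalities bound every moment of $(X_t,a_t)$, uniformly in $t$ and $N$.

\begin{definition}
For $\rho\ge1$, put
\[
I_{ij}(\rho)=\E\int_0^T\!\!\int\big(\pi_i^{\rho}\pi_j^{1-\rho}\big)(t,\widetilde X_t,a)\,da\,dt .
\]
The \emph{critical R\'enyi order} is
\[
\rho^*=\sup\{\rho\ge1:\ I_{ij}(\rho)<\infty\text{ for every edge }(i,j)\}\in[1,\infty].
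\]
\end{definition}

The inner integral equals $\exp\{(\rho-1)D_\rho(\pi_i\|\pi_j)\}$, where $D_\rho$ is the R\'enyi divergence \citep{vEH}. We have $I_{ij}(1)=T$, and $I_{ij}$ is finite on an interval. If $L=1$, or if the policy does not depend on the regime, then $\rho^*=\infty$.

Let $P_{s,t}$ be the transition operator of $(X,\alpha,a)$ when the action is held fixed. Its extended generator is
\[
(\cL\psi)_i=\partial_t\psi_i+b_i^\top\nabla_x\psi_i+\tfrac12\operatorname{tr}(\sigma_i\sigma_i^\top\nabla_x^2\psi_i)+\sum_jq_{ij}\psi_j ,
\]
where subscripts denote regimes.

\begin{lemma}[Weak-error representation]\label{lem:rep}
\begin{itemize}
\item[(i)] If $\psi$ is tempered, then $P_{s,t}\psi$ is tempered in $(s,y)$ for $s\le t$, and $\cL P_{\cdot,t}\psi=0$.
\item[(ii)] For each tempered $f$ there is a tempered $H$ with $\int H\pi\,da=0$ such that
$\mu_N(f)-\mu(f)=\mu_N(H)$ for every realization with finite moments of all orders.
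\end{itemize}
\end{lemma}

\begin{proof}
We use the following standard fact \citep[Section~2.8]{Krylov}. If the coefficients of an SDE are Lipschitz and have spatial derivatives of polynomial growth, then its solution is differentiable in the initial point to all orders in every $L^s$. The moments of these derivatives grow polynomially. Conditionally on the regime path, this applies to the held-action equation and to the relaxed equation, with constants independent of the path. Expected payoffs with tempered data therefore have spatial derivatives of polynomial growth. The Markov property and It\^o's formula give the backward equation, which supplies the time derivatives. This proves (i).

It also shows that the relaxed value function $J$, with running reward $f$ and terminal value zero, is tempered. Its backward equation says that $H=\cL J+f$ satisfies $\int H\pi\,da=0$. By It\^o's formula, $\mu_N(\cL J)=-\E J(0,X_0,\alpha_0)=-\mu(f)$, which proves (ii).
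\end{proof}

On the uniform grid, $\mu_N(H)=\sum_k\E H_k(X_{t_k},\alpha_{t_k},a_k)$, where $H_k=\int_{t_k}^{t_{k+1}}P_{t_k,t}H(t,\cdot)\,dt$. Repeated use of Dynkin's formula gives, for each $n\ge0$ and some $s$,
\begin{equation}\label{eq:Hk}
H_k=\sum_{l=0}^{n}\frac{h^{l+1}}{(l+1)!}\,\cL^lH(t_k,\cdot)+O(h^{n+2}\jb y^s).
\end{equation}
Taking $n=0$ shows that plain sampling has order one, as in the diffusion case of \citet{JOZ}.

\section{The Order Barrier under regime-switching}\label{sec:lower}

This section proves the lower bound. We first show that every realization transfers occupation mass along each edge. We then find test functions for which the relaxed measure has too little mass to absorb this transfer. Finally, we examine nonuniform partitions.

\subsection{Occupation mass carried across a regime transition}

Suppose that $\rho^*<\infty$. Fix an edge $(i,j)$ with $I_{ij}(\rho)=\infty$ for all $\rho>\rho^*$, and put $\ell=\log(\pi_i/\pi_j)$. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and equal to $1$ on $[1,\infty)$. For a fixed $\Lambda>0$ and a threshold $z\in\R$, define
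\[
g_z(t,y)=\jb y^{-\Lambda}\chi\big(\ell(t,y)-z\big).
\]
Let $g_z^l$ be the test function that equals $g_z$ in regime $l$ and vanishes in the other regimes. Choose $\Lambda_0\ge0$ such that the first derivatives of every $\log\pi_l$ are $O(\jb y^{\Lambda_0})$, and put $\eps_0=1/(4\Lambda_0+4)$.

We will freeze the state on intervals $[s,s']$ of length between $\delta$ and $2\delta$. If an action $a$ is held on such an interval, call the interval \emph{calm} when $|X_t-X_s|\le\delta^{1/3}\jb{(X_s,a)}$ throughout. For the relaxed process, use $\jb{\widetilde X_s}$ in place of $\jb{(X_s,a)}$. Linear growth of the coefficients gives
\[
\E\Big[\sup_{s\le t\le s'}|X_t-X_s|^k\,\Big|\,\mathcal F_s\Big]\le C_k\delta^{k/2}\jb{(X_s,a)}^k,\qquad k\ge2,
\]
and likewise for $\widetilde X$. Hence an interval fails to be calm with probability $O(\delta^k)$ for every $k$, uniformly over realizations.

For small $\delta$ we also have the following deterministic property.
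\begin{itemize}
\item[(F)] Let $|t-s|\le2\delta$ and $|x'-x|\le\delta^{1/3}\jb{(x,a)}$. Passing from $(s,x,a)$ to $(t,x',a)$ changes $\jb y$ and $\jb y^{-\Lambda}$ by at most a factor two. If moreover $\jb{(x,a)}\le\delta^{-\eps_0}$, each $\log\pi_l$ changes by $O(\delta^{1/12})$. In that case $\pi_i$ changes by at most a factor two, and $\ell$ changes by at most one.
\end{itemize}

\begin{lemma}[Transfer inequality]\label{lem:transfer}
Let $T_\delta$ be the total length of the cells shorter than $\delta$. For all small $\delta$, all $z$ and every realization,
\[
\mu_N(g^j_{z-3})\ge c\,\delta\,\big[\mu_N(g^i_z)-T_\delta\big]-C\delta^{\Lambda\eps_0}.
\]
\end{lemma}

\begin{proof}
Divide every cell of length at least $\delta$ into intervals of length between $\delta$ and $2\delta$. Let $[s,s']$ be one of them, let $a$ be the action held on it, and put $Y_t=(X_t,a)$. The variable
\[
\xi=\jb{Y_s}^{-\Lambda}\,\one\{\ell(s,Y_s)\ge z-1,\ \jb{Y_s}\le\delta^{-\eps_0}\}
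\]
is $\mathcal F_s$-measurable and at most one. If the interval is calm, (F) gives
\[
g_z(t,Y_t)\le2\xi+2\delta^{\Lambda\eps_0},\qquad g_{z-3}(t,Y_t)\ge\xi/2,\qquad s\le t\le s'.
\]
Let $\Theta_l=\int_0^{s'-s}(e^{tQ})_{\alpha_s l}\,dt$ be the conditional expected time spent in regime $l$. Then
\begin{align*}
\E\int_s^{s'}\one\{\alpha_t=i\}\,g_z(t,Y_t)\,dt&\le2\,\E[\xi\Theta_i]+C\delta^{1+\Lambda\eps_0},\\
\E\int_s^{s'}\one\{\alpha_t=j\}\,g_{z-3}(t,Y_t)\,dt&\ge\tfrac12\,\E[\xi\Theta_j]-C\delta^{1+\Lambda\eps_0}.
\end{align*}
Since $(i,j)$ is an edge, $d_{lj}\le d_{li}+1$ for every $l$. Thus \eqref{eq:chain} gives $\Theta_j\ge c\delta\Theta_i$. Now sum over the at most $T/\delta$ intervals. The omitted cells contribute at most $T_\delta$ to $\mu_N(g_z^i)$.
\end{proof}

\begin{lemma}[Relaxed tail masses]\label{lem:tails}
As $z\to\infty$, we have $\mu(g^j_{z-3})\le e^{-\rho^*z+o(z)}$. Along some sequence $z\to\infty$, we also have $\mu(g^i_z)\ge e^{-(\rho^*-1)z-o(z)}$.
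\end{lemma}

\begin{proof}
Define
\[
G(z)=\E\int_0^T\!\!\int\big(\pi_i\one\{\ell\ge z\}\big)(t,\widetilde X_t,a)\,da\,dt .
\]
This is the tail of $\ell$ under a finite measure, and $I_{ij}(\rho)$ is the integral of $e^{(\rho-1)\ell}$ under the same measure. Hence
\begin{equation}\label{eq:G}
\limsup_{z\to\infty}z^{-1}\log G(z)=1-\rho^* .
\end{equation}
Wherever $g_{z-3}>0$ we have $\pi_j\le e^{3-z}\pi_i$. Therefore $\mu(g^j_{z-3})\le e^{3-z}G(z-3)$, and the first assertion follows.

For the second assertion we must account for the fact that $G$ counts the time spent in all regimes. Divide $[0,T]$ into intervals $[s,s']$ of length between $\delta$ and $2\delta$. Put $R=\delta^{-\eps_0}$ and
\[
\xi=\int\big(\pi_i\one\{\ell\ge z+2,\ \jb y\le R\}\big)(s,\widetilde X_s,a)\,da\le1 .
\]
On a calm interval, (F) gives
\[
\int\big(\pi_i\one\{\ell\ge z+3,\ \jb y\le R/2\}\big)(t,\widetilde X_t,a)\,da\le2\xi,
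\qquad
\int(\pi_ig_z)(t,\widetilde X_t,a)\,da\ge\tfrac14R^{-\Lambda}\xi .
\]
Given $\mathcal F_s$, the expected time in regime $i$ is at least $c\delta^L$ by \eqref{eq:chain}. The region $\jb y>R/2$ contributes $O(\delta^k)$ to $G$ for every $k$, by the moment bounds. Summing over the intervals gives, for every $k$,
\[
\mu(g_z^i)\ge c\,\delta^{L-1+\Lambda\eps_0}\,G(z+3)-C_k\delta^k .
\]
Take a sequence along which $G(z+3)$ attains the upper limit in \eqref{eq:G}. Put $\delta=e^{-\eps z}$ and choose $k$ large in terms of $\eps$. Since $\eps>0$ is arbitrary, the second assertion follows.
\end{proof}

\begin{theorem}[Order barrier]\label{thm:lower}
Let Assumption~\ref{ass} hold, and let a sequence of realizations have order $\rho$.
\begin{itemize}
\item[(i)] If the grids are uniform, then $\rho\le\rho^*$.
\item[(ii)] If $\rho^*<2$, then $\rho\le\rho^*/(2-\rho^*)$ for any choice of deterministic partitions.
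\end{itemize}
\end{theorem}

\begin{proof}
We may assume $\rho^*<\infty$. The functionals $N^\rho(\mu_N-\mu)$ are pointwise bounded on the Fr\'echet space $C_b^\infty$. By the Banach--Steinhaus theorem, there are $r$ and $C$ such that
\[
|\mu_N(f)-\mu(f)|\le CN^{-\rho}\|f\|_{C^r}\qquad\text{for all }N\text{ and all }f\in C_b^\infty.
\]
This inequality extends to smooth $f$ with $\|f\|_{C^r}<\infty$, by multiplying with expanding cutoffs and using dominated convergence.

Since $\ell$ is tempered, we can choose $\Lambda$ so large that $\sup_z\|g_z\|_{C^r}<\infty$ and $\Lambda\eps_0\ge2\rho^*$. Lemma~\ref{lem:transfer} then gives
\begin{equation}\label{eq:key}
CN^{-\rho}\ge c\,\delta\,\big[\mu(g^i_z)-T_\delta\big]-\mu(g^j_{z-3})-C\delta^{2\rho^*}.
\end{equation}
Let $z$ run through the sequence of Lemma~\ref{lem:tails}, and put $\delta=e^{-(1-\eps)z}$ with a small $\eps\in(0,1/2)$. Then $\delta\mu(g_z^i)\ge e^{-(\rho^*-\eps)z-o(z)}$, whereas the last two terms in \eqref{eq:key} have size at most $e^{-\rho^*z+o(z)}$. Thus, if $N=N(z)$ is chosen so that $T_\delta=o(\mu(g_z^i))$, we obtain
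\begin{equation}\label{eq:key2}
N^{-\rho}\ge e^{-(\rho^*-\eps)z-o(z)} .
\end{equation}

For (i), take $N=\lfloor T/\delta\rfloor$. Then $T_\delta=0$, and \eqref{eq:key2} gives $\rho(1-\eps)\le\rho^*-\eps$.

For (ii), take $N=\lfloor e^{(2-\rho^*-2\eps)z}\rfloor$. Then $T_\delta\le N\delta\le e^{-(\rho^*-1+\eps)z}=o(\mu(g_z^i))$, and \eqref{eq:key2} gives $\rho(2-\rho^*-2\eps)\le\rho^*-\eps$.

Letting $\eps\downarrow0$ proves both assertions.
\end{proof}

Every $f\in C_b^\infty$ can serve as a running reward. The theorem therefore says that, whatever implementation is used, the value of some bounded smooth reward is biased by more than any order beyond the barrier permits. The barrier can be as low as one.

\begin{example}
Let $L=2$, $d=d'=1$, $b=\sin a$ and $\sigma=1$. Let $\pi_1$ be the standard Gaussian density and let $\pi_2$ be proportional to $e^{-a^4}$. Then $I_{12}(\rho)=\infty$ for every $\rho>1$, so $\rho^*=1$. By Theorem~\ref{thm:lower}(ii), plain sampling on uniform grids has the best order among all realizations on all deterministic partitions.
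\end{example}

\subsection{Graded partitions}

The second bound in Theorem~\ref{thm:lower} is weaker than the first when $\rho^*>1$. This is unavoidable, because actions with a large likelihood ratio can sometimes be confined to very short cells.

\begin{proposition}[Sharpness for arbitrary partitions]\label{prop:graded}
Let $L=2$, $q_{12}=q_{21}=q>0$, $b=\sigma=0$ and $X_0=0$, and let $\alpha_0$ be uniform. Let $\pi_i=\mathcal N(0,v_i)$ with $v_1>v_2$, so that $\rho^*=v_1/(v_1-v_2)$. If $\rho^*<2$, every order below $\rho^*/(2-\rho^*)$ is attained on suitable partitions. If $\rho^*\ge2$, every order is attained.
\end{proposition}

\begin{proof}
Fix $1<\rho<\min(\rho^*,2)$, a number $1<\gamma<1/(2-\rho)$, and an integer $n\ge\gamma\rho$. It suffices to obtain error $O(h^{\gamma\rho})$ with $O(h^{-1}\log h^{-1})$ cells.

\textbf{Step 1. The partition.} Divide $[0,T]$ into blocks of length $h$. Put $\delta_\nu=2^{-\nu}h$ for $\nu_0\le\nu\le\nu_1$, where $\nu_0$ is a large constant and $\delta_{\nu_1}$ is comparable to $h^\gamma$. For each of the $n$ Gauss--Legendre nodes $s$ of each block, make $(s+\delta_\nu,s+2\delta_\nu]$ a cell of level $\nu$. The remaining pieces of the blocks are also cells. The number of cells is as required.

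Suppose that on a cell $I$ with left endpoint $s_I$ we sample from $\hat\pi_{I,i}$ when $\alpha_{s_I}=i$. For $t\in I$, the density of $(\alpha_t,a_t)$ is then
\begin{equation}\label{eq:twostate}
\tfrac14\big[(\hat\pi_{I,1}+\hat\pi_{I,2})\pm e^{-2q(t-s_I)}(\hat\pi_{I,1}-\hat\pi_{I,2})\big],
\end{equation}
with the upper sign in regime $1$.

\textbf{Step 2. Time weights.} Call nonnegative weights $(\beta_I,\beta'_I)$ \emph{exact} if both functions
\[
\sum_I\beta_I\one_I(t)-1,\qquad\sum_I\beta'_Ie^{-2q(t-s_I)}\one_I(t)-1
\]
are orthogonal on each block to the polynomials of degree below $n$. Exact weights reproduce the time integral of a smooth function with error $O(h^n)$.

Consider weights supported on level $\nu$, and rescale a block to $[0,1]$. The conditions on $2^{-\nu}\beta_I$ form a linear system within $O(2^{-\nu})$ of the Vandermonde system for the positive Gauss weights. The system for $2^{-\nu}\beta_I'$ differs from that for $2^{-\nu}\beta_I$ by $O(\delta_\nu)$. For large $\nu_0$ and small $h$, we thus obtain exact weights with
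\begin{equation}\label{eq:beta}
\beta_I\le Ch/\delta_\nu,\qquad|\beta_I'-\beta_I|\le C_1\delta_\nu\beta_I .
\end{equation}
For $\nu=\nu_0$ we use different weights. Start with $\beta_I=\beta_I'=1$ on all cells. The moment defect of $\beta'$ is $O(h)$, and we remove it by an $O(h)$ change on the cells of level $\nu_0$. After enlarging $C_1$, these weights also satisfy \eqref{eq:beta}.

\textbf{Step 3. The sampling densities.} Put $\pi_1'=\pi_1$ and $\pi_2'=\max(\pi_2,C_1\delta_{\nu_1}\pi_1)$. We use the elementary inequality
\begin{equation}\label{eq:hockey}
(\eta U-V)^+\le\eta^\rho U^\rho V^{1-\rho},\qquad \eta,U,V>0,\quad\rho\ge1 .
\end{equation}
It gives $\int(\pi_2'-\pi_2)\,da=O(h^{\gamma\rho})$. Assign to each action the least level $\nu\ge\nu_0$ for which $\pi_2'\ge C_1\delta_\nu\pi_1$. With the weights of that level, define
\[
\hat\pi_{I,1},\ \hat\pi_{I,2}=\tfrac12\big[\beta_I(\pi_1'+\pi_2')\pm\beta_I'(\pi_1'-\pi_2')\big].
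\]
Since $\pi_2'/\pi_1$ is bounded, \eqref{eq:beta} gives $\frac12\beta_I\pi_i'\le\hat\pi_{I,i}\le\frac32\beta_I\pi_i'$ for small $h$. By exactness, the measure $\mu'$ defined by \eqref{eq:twostate} satisfies $\mu'(f)-\mu(f)=O(h^{\gamma\rho})$ for $f\in C_b^\infty$.

It remains to normalize. By Markov's inequality, the actions of level $\nu>\nu_0$ have $\pi_1$-mass $O(\delta_\nu^{\rho-1})$. They are used only on cells of level $\nu$, where they contribute mass $O(h\delta_\nu^{\rho-2})=o(1)$. The actions of level $\nu_0$ contribute mass $1+o(1)$ on every cell, and they include $[-1,1]$. We can therefore normalize each $\hat\pi_{I,i}$ by adding an $o(1)$ multiple of the uniform density on $[-1,1]$, without losing nonnegativity.

The resulting measure $\mu_N$ has the same time-regime marginal as $\mu$. Hence $(\mu_N-\mu')(f)=(\mu-\mu')(f^\circ)$, where $f^\circ$ is the average of $f$ over $a\in[-1,1]$. This is again $O(h^{\gamma\rho})$.
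\end{proof}

\section{Corrected Sampling under regime-switching}\label{sec:upper}

We now show that the bound for uniform grids is sharp. The construction starts from a signed state-action density that nearly follows the sample-and-hold dynamics and has the desired occupation measure to high order. The agent samples from its positive part. The resulting error is governed by the discarded negative mass.

\subsection{The correction procedure}

For a signed density $\varphi=(\varphi_i(t,y))_i$, write $\bar\varphi=\int\varphi\,da$ and $(\varphi,\psi)=\sum_i\int\varphi_i\psi_i\,dy$. Let $\|\cdot\|$ denote the total variation norm. Define the forward operator for held actions by
\[
(\cD\varphi)_j=\partial_t\varphi_j+\operatorname{div}_x(b_j\varphi_j)-\tfrac12\sum_{k,l}\partial^2_{x_kx_l}\big((\sigma_j\sigma_j^\top)_{kl}\varphi_j\big)-\sum_iq_{ij}\varphi_i .
\]
All densities below, and their derivatives, have finite moments of every order. For tempered $\psi$, integration by parts and Lemma~\ref{lem:rep}(i) therefore give
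\begin{gather}
\frac{d}{dt}(\varphi,\psi)=(\cD\varphi,\psi)+(\varphi,\cL\psi),\label{eq:dual}\\
(\varphi(t),\psi)-(\varphi(s),P_{s,t}\psi)=\int_s^t(\cD\varphi(r),P_{r,t}\psi)\,dr,\label{eq:duh}
\end{gather}
where $\psi$ does not depend on time in \eqref{eq:duh}.

To cover a deterministic initial condition later, we allow the correction to begin after time zero and its bounds to deteriorate slowly as $h\to0$. Fix $\eps>0$ and put $M=h^{-\eps}$. From now on, $\kappa$ denotes exponents that do not depend on $h$, $\eps$ or the test function. Multiplicative constants may depend on $\eps$ and on the test function. A family of smooth functions indexed by $h$ is \emph{$M$-tempered} if the functions and each of their derivatives satisfy a bound $C(M\jb y)^\kappa$.

Let $\tau\le T/2$ be a grid point, and use plain sampling before $\tau$. For $t\in[\tau,T]$, let $p(t)$ be the law of the relaxed process restarted at time $\tau$ from the resulting pair $(X_\tau,\alpha_\tau)$. Its moments are bounded uniformly in $h$. When $p$ has a smooth density, its Fokker--Planck equation reads $\overline{\cD(p\pi)}=0$.

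Let $\cC_0$ be the class of families of the form
\[
\varphi_j=\sum_ih^{d_{ij}}c_{ij}\,p_i\pi_i,\qquad c_{ij}\ \text{$M$-tempered}.
\]
Define $\cC_1\subset\cC_0$ in the same way, with $d_{ij}\vee1$ in place of $d_{ij}$.

\begin{proposition}[Realization of a reference flow]\label{prop:corr}
Let $\rho\ge1$, and assume the following on $[\tau,T]$.
\begin{itemize}
\item[(a)] $p$ has a positive smooth density, the first derivatives of each $\log p_i$ are $M$-tempered, and $p_i\le C(M\jb x)^\kappa p_j$ for all $i,j$.
\item[(b)] $\int_\tau^T\!\int p_l\,\pi_i^\rho\pi_j^{1-\rho}\,dy\,dt\le C$ for every regime $l$ and every edge $(i,j)$.
\item[(c)] $m$ is a signed density with $m-p\pi\in\cC_1$, $\overline{\cD m}=0$ and $\bar m(\tau)=p(\tau)$.
\end{itemize}
If $\eps$ is small enough, there is a Markov continuation after $\tau$ that satisfies \eqref{eq:mom} and
\[
\E\int_\tau^TH(t,X_t,\alpha_t,a_t)\,dt=\int_\tau^T(m,H)\,dt+O(M^\kappa h^\rho)
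\]
for every tempered $H$ with $\int H\pi\,da=0$.
\end{proposition}

\begin{proof}
Fix an integer $n\ge\rho$. Only finitely many exponents $\kappa$ occur below. We take $\eps$ so small that $hM^\kappa\to0$ for all of them.

By (a), differentiation maps $M$-tempered multiples of $p_i\pi_i$ to functions of the same form. The switching term of $\cD$ moves such a function along one edge. Hence
\begin{equation}\label{eq:class}
h\cD\,\cC_0\subset\cC_1,\qquad \int\jb y^s|\cD^lm|\,dy\le C_sM^\kappa\quad(l\le n+1).
\end{equation}

\textbf{Step 1. A signed sample-and-hold flow.} Group the cells of $[\tau,T]$ into blocks of between $n$ and $2n$ cells. On each block, take the interpolatory quadrature rule whose nodes are the left endpoints of its cells. Its weights $w_k$ are $O(h)$, and it is exact for polynomials of degree below $n$. Let $\omega_0=1$, and for $1\le l\le n$ define the Peano kernels
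\[
\omega_l(t)=\frac1{(l-1)!}\Big[\sum_{\tau\le t_k\le t,\ t_k<T}w_k(t_k-t)^{l-1}-\int_\tau^t(s-t)^{l-1}\,ds\Big].
\]
Completed blocks contribute zero, so $\omega_l=O(h^l)$ and $\omega_l(T)=0$. Between grid points, $\omega_l'=-\omega_{l-1}$. The kernel $\omega_1$ jumps by $w_k$ at $t_k$. The kernels with $l\ge2$ are continuous and vanish at $\tau$. Set
\[
u=\sum_{l=0}^n\omega_l\,\cD^lm,\qquad u^k=u(t_k).
\]
Between grid points the sum telescopes:
\begin{equation}\label{eq:res}
\cD u=\omega_n\cD^{n+1}m .
\end{equation}
At $t_k$, the density $u$ jumps by $w_k\cD m$, whose action integral is zero by (c). Thus $\bar u$ is continuous in time, and $\bar u(\tau)=p(\tau)$.

Let $F_l(t)=(\cD^lm,H)$ for $1\le l\le n$. By \eqref{eq:dual} and \eqref{eq:class}, $F_l^{(n-l)}=O(M^\kappa)$. Integration by parts gives $\int_\tau^T\omega_lF_l\,dt=\int_\tau^T\omega_nF_l^{(n-l)}\,dt=O(M^\kappa h^n)$. Together with \eqref{eq:duh} and \eqref{eq:res}, this yields
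\begin{equation}\label{eq:signed}
\sum_k(u^k,H_k)=\int_\tau^T(u,H)\,dt+O(M^\kappa h^n)=\int_\tau^T(m,H)\,dt+O(M^\kappa h^n).
\end{equation}
Here and below, $k$ runs over the cells of $[\tau,T]$.

\textbf{Step 2. The policy.} By (a), (c) and \eqref{eq:class},
\begin{equation}\label{eq:point}
|u_j-p_j\pi_j|\le C(M\jb y)^\kappa\,p_j\sum_ih^{d_{ij}\vee1}\pi_i .
\end{equation}
In particular, $u$ has moments bounded uniformly in $h$, and $\int u_j^+\,da=(1+o(1))p_j$ uniformly on $\{\jb x\le M\}$. Define
\[
\hat\pi_k(a\mid x,j)=
\begin{cases}
\dfrac{u_j^+(t_k,x,a)}{\int u_j^+(t_k,x,a')\,da'},&\jb x\le M,\\[3mm]
\pi(a\mid t_k,x,j),&\jb x>M .
\end{cases}
\]
From \eqref{eq:point} and Assumption~\ref{ass}(ii), for all $x$ and $s\ge0$,
\begin{equation}\label{eq:close}
\int\jb y^s\,|\hat\pi_k-\pi(t_k)|\,da\le C_s\,hM^\kappa\jb x^s .
\end{equation}
This implies \eqref{eq:mom}.

\textbf{Step 3. The negative mass.} Put $e_k=\|\bar u^k\hat\pi_k-u^k\|$. For $\jb x\le M$, the action integral of $|\bar u^k\hat\pi_k-u^k|$ is at most twice that of $(u^k)^-$. For other $x$, it is at most twice that of $|u^k|$. The mass of $|u^k|$ on $\{\jb y>M\}$ is $O(M^{-s})$ for every $s$. Therefore
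\[
e_k\le2\sum_j\int_{\jb y\le M}u_j^-(t_k,y)\,dy+O(h^n).
\]
On $\{\jb y\le M\}$, \eqref{eq:point} gives $u_j\ge p_j\big[\frac12\pi_j-CM^\kappa\sum_{i\ne j}h^{d_{ij}}\pi_i\big]$. Hence, for some $\eta=O(M^\kappa h)$,
\[
u_j^-\le p_j\sum_{i\ne j}(\eta^{d_{ij}}\pi_i-\pi_j)^+ .
\]
Along a shortest path $i=i_0,\dots,i_r=j$ we have
\[
\eta^r\pi_i-\pi_j=\sum_{l=1}^r\eta^{r-l}(\eta\pi_{i_{l-1}}-\pi_{i_l}).
\]
Since $\eta\le1$ for small $h$, inequality \eqref{eq:hockey} gives
\[
u_j^-\le C\eta^\rho\,p_j\sum_{(i,l)\text{ edge}}\pi_i^\rho\pi_l^{1-\rho}\qquad\text{on }\{\jb y\le M\}.
\]
On this set, the logarithm of each term on the right has time derivative $O(M^\kappa)$. Each term thus varies by a bounded factor over one cell, and (b) yields
\begin{equation}\label{eq:neg}
h\sum_ke_k=O(M^\kappa h^\rho).
\end{equation}

\textbf{Step 4. The effect on the state.} Let $\hat p^k$ be the law of $(X_{t_k},\alpha_{t_k})$ under this realization. Apply \eqref{eq:duh} and \eqref{eq:res} to smooth compactly supported functions $\psi(x,i)$ with $|\psi|\le1$. Since $\bar u$ is continuous in time, we obtain
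\[
\|\hat p^{k+1}-\bar u^{k+1}\|\le\|\hat p^k-\bar u^k\|+e_k+CM^\kappa h^{n+1}.
\]
The two laws agree at $\tau$, so \eqref{eq:neg} gives
\begin{equation}\label{eq:tv}
\max_k\|\hat p^k-\bar u^k\|=O(M^\kappa h^{\rho-1}).
\end{equation}
The measures in \eqref{eq:neg} and \eqref{eq:tv} have bounded moments of all orders. By H\"older's inequality, both estimates remain valid with any polynomial weight, at the cost of one more factor $M$.

Estimate \eqref{eq:tv} has lost a factor $h$. We recover it from the identity $\int H\pi\,da=0$. Indeed, \eqref{eq:Hk} and \eqref{eq:close} give, for some $s$,
\[
|H_k|\le Ch\jb y^s,\qquad\Big|\int H_k\hat\pi_k\,da\Big|\le Ch^2M^\kappa\jb x^s .
\]
Now decompose
\[
\E\int_\tau^TH\,dt=\sum_k(u^k,H_k)+\sum_k(\bar u^k\hat\pi_k-u^k,H_k)+\sum_k\big((\hat p^k-\bar u^k)\hat\pi_k,H_k\big).
\]
The first sum is given by \eqref{eq:signed}. The second is $O(M^\kappa h^\rho)$ by the weighted form of \eqref{eq:neg}. The third is $O(h^{-1}\cdot h^2\cdot M^\kappa h^{\rho-1})$ by the weighted form of \eqref{eq:tv}. This proves the proposition.
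\end{proof}

\subsection{Attaining every order below the barrier}

\begin{theorem}[Optimal order for regular densities]\label{thm:upper}
Let Assumption~\ref{ass} hold. Suppose that $(\widetilde X_t,\alpha_t)$ has a positive density $p_i(t,x)$, and that each $\log p_i$ is tempered on $[0,T]\times\R^d$. Then, for every $\rho<\rho^*$, there are Markov realizations on uniform grids with
\[
\mu_N(f)-\mu(f)=O(N^{-\rho})\qquad\text{for every tempered }f .
\]
Consequently, the supremum of the orders attainable on uniform grids is exactly $\rho^*$.
\end{theorem}

\begin{proof}
Plain sampling covers $\rho\le1$. Otherwise, choose $\rho'\in(\rho,\rho^*)$. We apply Proposition~\ref{prop:corr} with exponent $\rho'$, $\tau=0$ and $m=p\pi$.

The Fokker--Planck equation expresses $\sum_{i\ne j}q_{ij}p_i$ as a tempered multiple of $p_j$. Hence $p_i\le C\jb x^\kappa p_j$ on every edge, and then for all pairs by irreducibility. This proves (a). Condition (b) holds because $\rho'<\rho^*$, and (c) is the Fokker--Planck equation.

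For the function $H$ of Lemma~\ref{lem:rep}, we have $(m,H)=0$. The error is therefore $O(h^{\rho'-\kappa\eps})$, and we take $\eps$ small. The final assertion follows from Theorem~\ref{thm:lower}(i).
\end{proof}

\begin{remark}
The realization has the same form as plain sampling, and only the sampling density changes. That density is computed from $b$, $\sigma$, $Q$ and $p$. Theorem~\ref{thm:upper} thus shows that the barrier is sharp, but it does not provide a model-free algorithm. Theorem~\ref{thm:lower} applies to model-free rules in particular.
\end{remark}

\section{Applications: LQ problem with regime-switching}\label{sec:LQ}

We apply the results to the model used in the experiments of \citet{ZLZ}. Its initial condition is deterministic, so Theorem~\ref{thm:upper} does not apply directly. We let the noise spread the state for a short time, and then cancel the error made during that time.

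\subsection{An explicit formula for the optimal order}

Consider the scalar system and Gaussian policy
\begin{equation}\label{eq:LQ}
dX_t=(A_{\alpha_t}X_t+B_{\alpha_t}a_t)\,dt+\sigma_{\alpha_t}\,dW_t,\qquad
\pi(\cdot\mid t,x,i)=\mathcal N(-K_i(t)x,\,v_i),
\end{equation}
with $(X_0,\alpha_0)=(x_0,i_0)$. We assume that $\sigma_i\ne0$, that $v_i>0$, and that each $K_i$ is smooth on $[0,T]$. Assumption~\ref{ass} then holds. Define
\begin{equation}\label{eq:S}
\dot S=\max_i\big\{2(A_i-B_iK_i(t))S+\sigma_i^2\big\},\quad S(0)=0,\qquad
\Gamma_{ij}=\max_{0\le t\le T}(K_i(t)-K_j(t))^2S(t),
\end{equation}
and
\begin{equation}\label{eq:root}
\rho_{ij}=\sup\big\{\rho\ge1:\ \Gamma_{ij}\,\rho(\rho-1)<\rho v_j-(\rho-1)v_i\big\}\in(1,\infty].
\end{equation}

\begin{theorem}[Optimal order for the LQ problem]\label{thm:LQ}
For the model \eqref{eq:LQ}, $\rho^*$ is the minimum of $\rho_{ij}$ over all edges. On uniform grids, every order below $\rho^*$ is attained by Markov realizations, and no order above $\rho^*$ is attained by any realizations.
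\end{theorem}

\begin{proof}
\textbf{Step 1. The critical order.} Put $v_\rho=\rho v_j-(\rho-1)v_i$. A Gaussian integration shows that $\int\pi_i^\rho\pi_j^{1-\rho}\,da=\infty$ if $v_\rho\le0$. If $v_\rho>0$, then
\[
\int\pi_i^\rho\pi_j^{1-\rho}\,da=C\exp\big(\tfrac12\vartheta(t)x^2\big),\qquad
\vartheta(t)=\frac{\rho(\rho-1)(K_i(t)-K_j(t))^2}{v_\rho}.
\]
Given the regime path, $\widetilde X_t$ is Gaussian with bounded mean. Its variance $\Sigma_t$ solves the equation for $S$ with the maximizing index replaced by $\alpha_t$. By comparison, $\Sigma_t\le S(t)$.

A maximizing index in \eqref{eq:S} can be approximated in measure by step functions. An irreducible chain approximates any step function in measure with positive probability. Thus $\Sigma_t$ is arbitrarily close to $S(t)$ with positive probability.

If $\rho<\rho_{ij}$, then $v_\rho>0$ and $\max_t\vartheta(t)S(t)<1$, so $I_{ij}(\rho)<\infty$. If $\rho>\rho_{ij}$, then either $v_\rho\le0$, or $\vartheta(t)S(t)>1$ on a time interval. In both cases $I_{ij}(\rho)=\infty$. This proves the formula, and Theorem~\ref{thm:lower} excludes the orders above $\rho^*$.

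For the rest of the proof, fix $1<\rho<\rho^*$ and an integer $n\ge\rho$. We construct realizations with error $O(M^\kappa h^\rho)$, where $M=h^{-\eps}$. Since $\eps$ can be arbitrarily small, this suffices.

\textbf{Step 2. Density bounds.} Let $\tau$ be the first grid point not smaller than $1/M$. Consider the process that follows plain sampling up to $\tau$ and the relaxed dynamics afterwards. Given the regime path, its state at time $t>0$ has a Gaussian density $\mathsf n_t$, which depends only on the path up to $t$.

By It\^o's formula, the conditional mean and variance are Lipschitz in $t$, uniformly in the path and in $h$. The variance is also at least $ct$. Indeed, over a time $s\le h$ following a grid point, the state is multiplied by $1+O(s)$ and receives independent noise of variance at least $cs$. Therefore, for $t\ge\tau/2$,
\[
|\partial_x^k\mathsf n_t(x)|\le C_k(M\jb x)^k\,\mathsf n_t(x),\qquad|\partial_t\log\mathsf n_t(x)|\le C(M\jb x)^2,
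\]
where the second bound holds for almost every $t$.

For $t\ge\tau$ we have $p_j(t,x)=\E[\one\{\alpha_t=j\}\mathsf n_t(x)]$, so the first bound holds for $p_j$ as well. Take $\delta=(M\jb x)^{-2}$, which is at most $\tau/2$ for small $h$. By the second bound, $\mathsf n_t(x)$ and $\mathsf n_{t-\delta}(x)$ are comparable. The Markov property and \eqref{eq:chain} give
\[
p_j(t,x)\ge c\,\delta^{L-1}\,\E\,\mathsf n_{t-\delta}(x)\ge c\,\delta^{L-1}p_i(t,x).
\]
The Fokker--Planck equation now bounds every derivative of $p_j$ in $(t,x)$ by $C(M\jb x)^\kappa p_j$. This proves condition (a) of Proposition~\ref{prop:corr}.

The conditional variance is at most $S(t)+O(\tau)$, so Step~1 gives condition (b). We also record that
\begin{equation}\label{eq:box}
p_j(t,x)\ge c\,\tau^{L-1}\qquad\text{for }\tau\le t\le2\tau,\ |x-x_0|\le\sqrt\tau,
\end{equation}
because $\mathsf n_t(x)\ge c$ on this box.

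\textbf{Step 3. The error before $\tau$.} Let $H$ be the function of Lemma~\ref{lem:rep}. Put $\Psi_l=\int(\cL^lH)\pi\,da$, which is tempered, and note that $\Psi_0=0$. Define a measure on the triples $(t,x,i)$ by
\[
\nu(\Psi)=h\sum_{t_k<\tau}\E\,\Psi(t_k,X_{t_k},\alpha_{t_k}).
\]
By \eqref{eq:Hk},
\begin{equation}\label{eq:layer}
\E\int_0^\tau H\,dt=\sum_{l=1}^n\frac{h^l}{(l+1)!}\,\nu(\Psi_l)+O(h^n).
\end{equation}
We replace $\nu$ by a smooth density supported in the box \eqref{eq:box}. In the variables $(t/\tau,(x-x_0)/\sqrt\tau)$, each moment of $\nu$ is bounded uniformly in $h$. Fix an integer $n'\ge2n/\eps$, and choose functions in $C_c^\infty((1,2)\times(-1,1))$ that are dual to the monomials of degree below $n'$. In each regime, take the combination of these functions that has the same moments of degree below $n'$ as $\nu$. Undoing the scaling gives a signed density $\zeta_i(t,x)$, independent of $H$, with
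\[
|\partial_t^k\partial_x^l\zeta_i|\le C\tau^{-3/2-k-l/2}.
\]
Taylor's formula at $(0,x_0)$ gives, for every tempered $\Psi$,
\[
\nu(\Psi)-\sum_i\iint\zeta_i\Psi_i\,dx\,dt=O(\tau^{n'/2})=O(h^n).
\]
Insert this into \eqref{eq:layer}. Since $\zeta$ has compact support in $(\tau,2\tau)$, repeated use of \eqref{eq:dual} yields
\begin{equation}\label{eq:layer2}
\E\int_0^\tau H\,dt=\int_\tau^T(\varphi,H)\,dt+O(h^n),\qquad
\varphi=\sum_{l=1}^n\frac{(-h\cD)^l(\zeta\pi)}{(l+1)!}.
\end{equation}
By \eqref{eq:box} and (a), each $\zeta_i/p_i$ is $M$-tempered. Hence $\zeta\pi\in\cC_0$, and $\varphi\in\cC_1$ by \eqref{eq:class}.

\textbf{Step 4. Cancellation after $\tau$.} We subtract $\varphi$ from the reference flow and adjust the state density so that (c) holds. The source $\varsigma=\overline{\cD\varphi}$ is supported in the box \eqref{eq:box}. It and each of its derivatives are $O(hM^\kappa)$, and are therefore bounded by $ChM^\kappa p_j$. Let $\widetilde P^*_{s,t}$ be the forward evolution of the relaxed process, and put
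\[
p^\circ(t)=\int_\tau^t\widetilde P^*_{s,t}\,\varsigma(s)\,ds .
\]
Then $\overline{\cD(p^\circ\pi)}=\varsigma$ and $p^\circ(\tau)=0$.

Given the regime path, the relaxed evolution multiplies the state by a factor bounded above and below, and adds independent Gaussian noise. Thus $|\partial_x^k\widetilde P^*_{s,t}\varsigma|\le C_k\widetilde P^*_{s,t}|\partial_x^k\varsigma|$. Since $\widetilde P^*_{s,t}p(s)=p(t)$, it follows that $|\partial_x^kp_j^\circ|\le ChM^\kappa p_j$. The equation for $p^\circ$ and (a) give corresponding bounds for time derivatives. Hence each $p_j^\circ/(hp_j)$ is $M$-tempered, and $p^\circ\pi\in\cC_1$.

The density $m=(p+p^\circ)\pi-\varphi$ therefore satisfies (c). Moreover $(m,H)=-(\varphi,H)$, because $\int H\pi\,da=0$. Adding the conclusion of Proposition~\ref{prop:corr} to \eqref{eq:layer2} gives $\mu_N(H)=O(M^\kappa h^\rho)$. Lemma~\ref{lem:rep} completes the proof.
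\end{proof}

The formula has three consequences for the model \eqref{eq:LQ}. First, $\rho^*$ is finite exactly when the policy depends on the regime. In that case, by irreducibility, some edge has $\Gamma_{ij}>0$ or $v_i>v_j$. Second, $\rho^*$ depends on $Q$ only through its set of edges, so slower switching does not raise the order. Third, \eqref{eq:root} gives
\[
\rho^*\le1+v_j/\Gamma_{ij}\qquad\text{for every edge with }\Gamma_{ij}>0 .
\]
The optimal exploratory LQ policy in \citet{ZLZ} has gains independent of the temperature and variances proportional to it. When its gains differ across regimes, the optimal order therefore tends to one as the temperature tends to zero.

\subsection{The two-regime benchmark}

The benchmark of \citet[Section~6.1]{ZLZ} has $T=1$ and
\[
(A_1,A_2)=(0.2,-0.1),\qquad(B_1,B_2)=(1,0.8),\qquad(\sigma_1,\sigma_2)=(0.35,0.5).
\]
Two policies with constant gains are considered there: the policy used for evaluation, and the best static policy, which is the target of the actor. For both, the maximum in the equation for $S$ is attained by regime $2$. With $c_2=A_2-B_2K_2$, we obtain
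\[
S(1)=\sigma_2^2\,\frac{e^{2c_2}-1}{2c_2},\qquad\Gamma_{12}=\Gamma_{21}=(K_1-K_2)^2S(1).
\]
Since $v_1>v_2$, the critical edge is $(1,2)$. Thus $\rho^*$ is the positive root of $\Gamma_{12}\,\rho(\rho-1)+(v_1-v_2)\rho-v_1=0$. The reported parameters give the following rounded values.

\begin{center}
\begin{tabular}{lccccc}
\toprule
Policy&$(K_1,K_2)$&$(v_1,v_2)$&$S(1)$&$\Gamma_{12}$&$\rho^*$\\
\midrule
Evaluation policy&$(0.6,\ 0.4)$&$(0.3,\ 0.2)$&$0.1691$&$0.00677$&$2.69$\\
Best static policy&$(1.80676,\ 1.19329)$&$(0.2,\ 0.125)$&$0.1041$&$0.0392$&$1.85$\\
\bottomrule
\end{tabular}
\end{center}

Both policies can therefore be realized to better than first order. On uniform grids, the evaluation policy admits a second-order realization but no third-order one. The best static policy admits no second-order realization.

\section{Conclusions}\label{sec:concl}

This paper determines how far finite-grid occupation matching can be improved under regime-switching. For smooth data, actions held across regime transitions limit the order on uniform grids to the critical R\'enyi order $\rho^*$. The limit is sharp when the log-density of the state is tempered, and for scalar nondegenerate LQ models with Gaussian policies and a deterministic start. On arbitrary deterministic partitions the limit is $\rho^*/(2-\rho^*)$ when $\rho^*<2$, and no smaller bound holds in terms of $\rho^*$ alone.

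The barrier concerns the trajectories that are actually run, tested against all bounded smooth rewards. It does not restrict the accuracy for one prescribed reward, or that of extrapolated estimates. We have not decided whether the endpoint order $\rho^*$ is attained in general, nor found the best graded partitions for state-dependent policies. Our corrected policies use the model, and we do not determine how much of their gain a model-free rule can retain.

\end{document}
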